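# Stepping Back from the Edge: Lower Bounds on the Outage Probability of Large MIMO Channels with Finite-Rate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coulomb gas method gives the outage probability of an $M\times N$ i.i.d. Rayleigh channel with isotropic input as $\exp(-N^2E_{\rm LD}(r)+o(N^2))$. We bound how far this exponent can be raised when the receiver selects the input covariance from an arbitrary codebook of $e^{bN^2}$ matrices, each obeying the power constraint. The signal to noise ratio is fixed and $M/N\to\beta\ge1$. At every positive rate below the ergodic one, the best exponent is $E_{\rm LD}(r)+k\sigma b+o(b)$ as $b\to0$, with an explicit constant $k\sigma$. In particular, $o(N^2)$ feedback bits do not improve the exponent. For $\beta>1$ we prove a second lower bound on the outage probability, valid at every $b>0$ and governed by a free generalized inverse Gaussian law. Its exponent is attained if and only if this law admits a certain free deconvolution. We verify that condition for all sufficiently large $b$ in two parameter ranges. There the optimal exponent is given exactly by elementary parametric formulas.

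## I. Introduction

Multiple antennas make a slowly fading link more reliable, and large deviations theory measures by how much. Consider the channel $\mathbf y=H\mathbf x+\mathbf z$ with unit Gaussian noise. The $M\times N$ matrix $H$ has independent $\mathcal{CN}(0,1/N)$ entries and is known to the receiver. We take $M\ge N$ and $M/N\to\beta$. With $W=H^\dagger H$, a Gaussian input of covariance $Q$ carries the mutual information

$$I(W,Q)=\log\det(1+WQ),\qquad Q\ge0,\quad \operatorname{tr}Q\le N\rho, \tag{1}$$

where $\rho>0$ is fixed. An outage occurs when $I\le Nr$.

Kazakopoulos, Mertikopoulos, Moustakas and Caire [1] treated the isotropic input $Q=\rho$ by viewing the eigenvalues of $W$ as a gas of charges. They found the outage exponent $E_{\rm LD}(r)$ and the generalized Marčenko–Pastur law that causes outage. Later work described finite arrays through Painlevé equations [2], [3], and carried the method to optical channels [4] and to the Gallager bound [5]. The case of a transmitter that knows the channel is raised at the end of [1] and left open.

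In practice such knowledge arrives through a feedback link of finite rate. For fixed array sizes, known results include outage bounds for beamforming [6], the decay of the capacity loss with covariance feedback [7], and the diversity gained by power control under a long-term constraint [8]. The closest large-system work is by Santipach and Honig [9] and by Dai, Liu and Rider [10], who determine the typical performance of rank-one precoding. For rank proportional to $N$, the scale of $N^2$ feedback bits appears in [9], and the ergodic rate of equal-power precoders is approximated in [9], [11]. To our knowledge, the outage exponent at this scale has not been determined, and neither has its optimum over arbitrary covariance codebooks.

In this paper we ask how far $bN^2$ nats of feedback can improve the exponent of [1]. We prove two lower bounds on the outage probability and construct codebooks that meet them.

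The first concerns small $b$. For $\beta\ge1$ and every positive rate below the ergodic one, we find the exact first-order gain in the exponent (Theorem 5). It is linear in $b$, and two power levels per codeword suffice.

The second holds for $\beta>1$ at every $b>0$ (Theorem 7). The feedback constraint contributes a logarithmic energy of its own, so the problem becomes a Coulomb gas with stronger repulsion. We solve it and give a necessary and sufficient condition for the bound to be attained. The condition holds for all sufficiently large $b$ in two ranges of $(\beta,\rho,r)$, specified in Corollary 9. In those ranges we also obtain the exponent with perfect channel knowledge. Where the condition fails, we show that the bound is strict but do not determine the exponent.

The overall plan follows Marton's treatment of source coding exponents [12]. The second bound is a matrix version of Shannon's lower bound [13].

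### A. Outline

Section II reduces the question to estimates at a fixed spectrum and solves the new energy problem. Section III contains the two main theorems. Section IV treats limiting cases, and Section V gives a numerical example. Appendix A proves the estimates for small feedback, Appendix B deals with the variational problem, and Appendix C proves a deconvolution criterion.

## II. Methodology

### A. From Codebooks to a Coulomb Gas

**Definition 1.** A *scheme of feedback rate $b$* is a sequence of finite sets $\mathcal C_N$ of matrices $Q$ as in (1), with $\limsup N^{-2}\log|\mathcal C_N|\le b$. Its outage probability is

$$P_{\rm out}=\mathbb P\Big(\max_{Q\in\mathcal C_N}I(W,Q)\le Nr\Big).$$

We write $\overline E(r,b)$ and $\underline E(r,b)$ for the suprema, over such schemes, of the upper and lower limits of $-N^{-2}\log P_{\rm out}$.

By monotonicity we may assume $\operatorname{tr}Q=N\rho$. Throughout, $U$ is a Haar unitary matrix, ESD means empirical spectral distribution, and $\Delta$ is the Vandermonde determinant. We normalize Lebesgue measure on Hermitian matrices by

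$$\int f(Y)\,dY=\int_{\mathbb R^N}\mathbb E_U f\big(U\operatorname{diag}(y)U^\dagger\big)\,\Delta(y)^2\,dy. \tag{2}$$

If $n\ge N$ and $n/N\to\gamma$, the Laguerre integral and Stirling's formula give

$$\int_{Z>0}(\det Z)^{n-N}e^{-N\lambda\operatorname{tr}Z}dZ=(N\lambda)^{-nN}\prod_{j=1}^Nj!\,(n-j)!=e^{N^2(\psi(\gamma)-\gamma\log\lambda+o(1))}, \tag{3}$$

where $\psi(\gamma)=\frac{\gamma^2}2\log\gamma-\frac{(\gamma-1)^2}2\log(\gamma-1)-\frac{3\gamma}2$.

Let $\Sigma[\mu]=\iint\log|x-x'|\,d\mu\,d\mu$. The ESD $\hat\mu$ of $W$ obeys a large deviation principle (LDP) at speed $N^2$, in the weak topology [14]. Its rate function is

$$\mathcal I[\mu]=\int\big(x-(\beta-1)\log x\big)\,d\mu-\Sigma[\mu]+\psi(\beta). \tag{4}$$

This function is strictly convex, has compact level sets, and vanishes only at the Marčenko–Pastur law.

Put $\mathcal R[\mu]=\int\log(1+\rho x)\,d\mu$, and let $r_{\rm erg}$ be its value at that law. Call a law *regular* if it has compact support and a density in $L^{1+\varepsilon}$ for some $\varepsilon>0$. We use the following result of [1]. For $0<r<r_{\rm erg}$ there are $k>0$ and a regular law $\mu_r$, with $\mathcal R[\mu_r]=r$ and $\mathcal I[\mu_r]=E_{\rm LD}(r)$, such that

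$$\mathcal I[\mu]\ge E_{\rm LD}(r)+k\,(r-\mathcal R[\mu]),\quad\text{with equality only at }\mu_r. \tag{5}$$

Our $k$ is minus the multiplier of [1]. The one-interval support assumed there is justified by [15, Thm. IV.1.10], since the potential is convex in $\log x$.

Let $\mathbb P_\mu$ be the law of $W=U\operatorname{diag}(x_i)U^\dagger$, where the $x_i$ are drawn independently from $\mu$.

**Lemma 2 (Change of measure).** *Let $\mu$ be regular. If $\mathbb P_\mu(\text{outage})\to1$, then $\limsup-N^{-2}\log P_{\rm out}\le\mathcal I[\mu]$. In particular, $\overline E(r,b)\le\mathcal I[\mu]$ if there are $b'>b$ and events $\mathcal A_N$ with $\mathbb P_\mu(\mathcal A_N)\to1$ such that, for large $N$,*

$$\sup_Q\mathbb P_\mu\big(\mathcal A_N,\ I(W,Q)>Nr\big)\le e^{-b'N^2}.$$

*Proof.* By (2) and (3), the relative entropy is $D(\mathbb P_\mu\|\mathbb P)=N^2\mathcal I[\mu]+o(N^2)$. For any two laws and any event $O$, data processing gives

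$$\mathbb P'(O)\log\frac1{\mathbb P(O)}\le D(\mathbb P'\|\mathbb P)+\log2. \tag{6}$$

This proves the first claim. The second follows by a union bound over the codebook. ∎

**Lemma 3 (Covering).** *Suppose that $\mathbb P_U(I(W,UQ_NU^\dagger)>Nr)\ge e^{-N^2b_N}$ for all $W\in\mathcal S_N$, where $b_N\to b$. Then some scheme of feedback rate $b$ has*

$$P_{\rm out}\le\mathbb P\big(W\notin\mathcal S_N,\ I(W,\rho)\le Nr\big)+e^{-N^3}.$$

*Proof.* Take the isotropic codeword and $\lceil N^3e^{N^2b_N}\rceil$ independent rotations of $Q_N$. The bound holds on average over this choice. ∎

### B. The Energy Problem with a Feedback Constraint

In this subsection $\beta>1$ and $b>0$. With $Y=W^{-1}$ we have

$$I(W,Q)=\log\det(Y+Q)-\log\det Y.$$

We therefore describe a spectrum by the law $\omega$ of $y=1/x$, keeping the symbols $\mathcal I$ and $\mathbb P_\omega$. Then

$$\mathcal I[\omega]=\int V_0\,d\omega-\Sigma[\omega]+\psi(\beta),\qquad V_0(y)=\frac1y+(\beta+1)\log y.$$

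Denote the zero of $\mathcal I$ by $\omega_0$. For $\omega$ with finite mean and finite $\mathcal I$, and for $\gamma>1$ and $\lambda>0$, define

$$C_{\gamma,\lambda}[\omega]=-\int\log y\,d\omega+\frac{b-\Sigma[\omega]+\lambda\big(\rho+\int y\,d\omega\big)+\psi(\gamma)-\gamma\log\lambda}{\gamma-1}. \tag{7}$$

We will see that $C[\omega]=\min_{\gamma,\lambda}C_{\gamma,\lambda}[\omega]$ bounds the rate that feedback can deliver at the spectrum $\omega$. To evaluate it, put

$$\ell(\gamma)=(\gamma-1)\log\frac\gamma{\gamma-1}-1,\qquad S(\gamma)=\frac\gamma2-1-\frac{\log\gamma}2-\frac{(\gamma-1)^2}2\log\frac\gamma{\gamma-1}.$$

On $(1,\infty)$, $\ell$ increases from $-1$ to $0$ and $S$ decreases from $-\frac12$ to $-\infty$. They satisfy $S+(\gamma-1)\ell=\psi+\gamma-\gamma\log\gamma$ and $S'=-(\gamma-1)\ell'$. Differentiating (7) shows that the minimum is at

$$\lambda=\frac\gamma L,\qquad L=\rho+\int y\,d\omega,\qquad S(\gamma)=\Sigma[\omega]-\log L-b, \tag{8}$$

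and equals

$$C[\omega]=\log L+\ell(\gamma)-\int\log y\,d\omega. \tag{9}$$

The last equation in (8) has a unique root. Indeed, (4) at $\beta=1$ and scaling give $\Sigma[\omega]\le\log\int y\,d\omega-\frac12$.

Let $\mathrm{MP}_{\gamma,L}$ be the Marčenko–Pastur law of ratio $\gamma$ and mean $L$. It is the unique minimizer of $C_{\gamma,\gamma/L}$. Its mean differs from that of $\omega$, so at the parameters (8),

$$C_{\gamma,\lambda}[\mathrm{MP}_{\gamma,L}]<C[\omega]. \tag{10}$$

The energy problem is now

$$E^*(r,b)=\inf\{\mathcal I[\omega]:C[\omega]\le r\},\qquad 0<r<r_b:=C[\omega_0]. \tag{11}$$

Call $\omega$ *stationary* for $(r,b)$ if $C[\omega]=r$ and $\omega$ minimizes $\mathcal I+\kappa C_{\gamma,\lambda}$ for some $\kappa>0$, with $(\gamma,\lambda)$ fixed at its values (8). With $\theta=\kappa/(\gamma-1)$, this means that $\omega$ minimizes $\int V\,d\omega-\Sigma[\omega]$, where

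$$V(y)=\frac{V_0(y)-\kappa\log y+\theta\lambda y}{1+\theta}=:c_1y+\frac{c_2}y+c_3\log y. \tag{12}$$

Thus the feedback constraint multiplies the repulsion between charges by $1+\theta$.

**Proposition 4.** *The infimum (11) is positive and attained, and every minimizer is stationary.*

The proof is in Appendix B. For $c_1,c_2>0$, the equilibrium measure of (12) is the *free generalized inverse Gaussian* (GIG) law [16], [17]:

$$d\omega=\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi}\Big(\frac{c_1}y+\frac{c_2}{\sqrt{y_-y_+}\,y^2}\Big)dy,\qquad 2\,\mathrm{p.v.}\!\int\frac{d\omega(y')}{y-y'}=V'(y)\ \text{ on }[y_-,y_+]. \tag{13}$$

Write $y_\pm=h(1\pm p)^2$. The endpoint equations [17, (2.1)–(2.2)] become

$$c_1=\frac\alpha{hp^2},\qquad c_2=\frac{h(1-\alpha)(1-p^2)^2}{p^2},\qquad c_3=1+\frac{1-2\alpha}{p^2}. \tag{14}$$

They have a unique solution with $h>0$ and $p,\alpha\in(0,1)$. By invariance of domain, it depends continuously on $(c_1,c_2,c_3)$. All the integrals we need are elementary (Appendix B):

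$$\begin{aligned}
\int y\,d\omega&=h(1-p^2+\alpha p^2),\qquad \int\frac{d\omega}y=\frac{1-\alpha p^2}{h(1-p^2)^2},\\
\int\log y\,d\omega&=\log h+1-2\alpha+c_3\log(1-p^2),\\
\Sigma[\omega]&=\log(hp)+\frac{c_3^2}2\log(1-p^2)+\frac{(1-2\alpha)^2}{2p^2}+1-3\alpha+\alpha^2.
\end{aligned} \tag{15}$$

With $\vartheta=\theta/(1+\theta)$, comparison of (12) and (14) gives

$$\vartheta=\frac{\beta-(1-2\alpha)/p^2}{\beta+\gamma},\qquad h=\frac{(1-\vartheta)p^2}{(1-\alpha)(1-p^2)^2},\qquad L=\frac{\vartheta\gamma hp^2}\alpha. \tag{16}$$

At a stationary law, $\rho$, $b$, $r$ and $\mathcal I[\omega]$ are therefore elementary functions of $(p,\alpha,\gamma)$. Finally, differentiating $\mathcal I+\kappa C_{\gamma,\lambda}$ along dilations of $\omega$ yields

$$\theta\lambda\rho=\beta-\int y^{-1}d\omega. \tag{17}$$

In particular, a stationary law differs from $\omega_0$ and has $\mathcal I[\omega]>0$.

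## III. The Outage Exponent with Feedback

### A. Evaluation for Small $b$: $\beta\ge1$

Fix $0<r<r_{\rm erg}$. Let $\chi$ be the law of $\rho x/(1+\rho x)$ under $\mu_r$, with mean $\bar a$ and variance $v$. Let $[a_-,a_+]\subset[0,1)$ be the smallest interval containing its support. For $a$ in this interval, set

$$g(a)=\max_{\xi\ge-1}\{\log(1+\xi a)-\xi\bar a\},\qquad J(a)=\sup_t\int\log\big(1+t(a-a')\big)\,d\chi(a').$$

The supremum runs over *admissible* $t$, meaning that $1+t(a-a')>0$ for all $a'\in[a_-,a_+]$. Here $g$ is the net gain from changing the power in one direction, and $NJ$ is the feedback needed to name that direction. Put

$$\sigma=\sup\{g(a)/J(a):\ a_-<a<a_+,\ a\ne\bar a\}.$$

As $a\to\bar a$, we have $g\sim(a-\bar a)^2/(2\bar a^2)$ and $J\sim(a-\bar a)^2/(2v)$. Moreover, $g$ is bounded, and the choice $t=(a-\bar a)/2$ gives $J\ge(a-\bar a)^2/4$. Hence

$$0<v/\bar a^2\le\sigma<\infty. \tag{18}$$

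**Theorem 5.** *For $\beta\ge1$, $\rho>0$ and $0<r<r_{\rm erg}$, both $\underline E(r,b)$ and $\overline E(r,b)$ equal*

$$E_{\rm LD}(r)+k\sigma b+o(b)\qquad\text{as }b\downarrow0.$$

The converse must handle codewords of every spectrum at once. The following estimate, proved in Appendix A, does so. Distances between laws on $[0,1]$ are Wasserstein-1 distances.

**Proposition 6.** *Let $0<s<1/\sigma$. There are $\eta,c>0$ such that the following holds for all large $N$. Let $A\ge0$ have spectrum in $[a_--\eta,a_++\eta]$ and ESD within $\eta$ of $\chi$. Then, for every traceless Hermitian $X\ge-1$ and every $\tau\ge0$,*

$$\mathbb P_U\big(\log\det(1+AUXU^\dagger)>N\tau\big)\le e^{-N^2\min(c,\,s\tau)}.$$

*Proof of Theorem 5: converse.* Write $Q=\rho(1+X)$ and $A=\rho W(1+\rho W)^{-1}$. Then

$$I(W,Q)=I(W,\rho)+\log\det(1+AX).$$

Let $\mu^t$ be the image of $\mu_r$ under $x\mapsto e^{-t}x$. Both $\mathcal R[\mu^t]$ and $\mathcal I[\mu^t]$ are smooth in $t$, and (5) gives

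$$\mathcal R[\mu^t]=r-\bar at+O(t^2),\qquad\mathcal I[\mu^t]=E_{\rm LD}(r)+k\bar at+O(t^2).$$

Fix $0<s''<s'<s<1/\sigma$ and take $t=b/(s''\bar a)$. Let $\mathcal A_N$ be the event that $A$ satisfies the hypotheses of Proposition 6 and $I(W,\rho)\le N(r-b/s')$. For small $b$, its $\mathbb P_{\mu^t}$-probability tends to one, and $\min(c,sb/s')>b$. Lemma 2 gives

$$\overline E(r,b)\le E_{\rm LD}(r)+kb/s''+O(b^2).$$

Since $s''$ can be arbitrarily close to $1/\sigma$, the converse follows.

*Construction.* Choose $a\in(a_-,a_+)$ and $\xi>-1$ such that $g_0=\log(1+\xi a)-\xi\bar a>0$. Then $\xi$ has the sign of $a-\bar a$, and $g_0/J(a)$ can be made arbitrarily close to $\sigma$. Fix a small $\zeta>0$ and set

$$\varepsilon=\frac b{J(a)+\zeta},\qquad m=\lfloor\varepsilon N\rfloor,\qquad\rho'=\frac\rho{1+\xi m/N},\qquad Q_N=\rho'(1+\xi\Pi),$$

where $\Pi$ is a projection of rank $m$. Identity (25) of Appendix A, with $A=\rho'W(1+\rho'W)^{-1}$, gives

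$$I(W,UQ_NU^\dagger)=I(W,\rho')+\sum_{j\le m}\log(1+\xi\,u_j^\dagger B_{j-1}u_j).$$

There is an open neighborhood $\mathcal N$ of $\mu_r$, independent of $b$, such that the following hold for $\hat\mu\in\mathcal N$, small $b$ and large $N$.

- Each event $\xi(u_j^\dagger B_{j-1}u_j-a)\ge0$ has probability at least $e^{-N(J(a)+\zeta)}$, given $u_1,\dots,u_{j-1}$. This is Lemma 11(ii).
- $I(W,\rho')\ge I(W,\rho)-m(\xi\bar a+\zeta)$. This follows from Taylor's formula in $\log\rho$, since the second derivative is at most $N/4$.

So, with probability at least $e^{-bN^2}$, the rotated codeword gains more than $N\delta$ over the isotropic one, where $\delta=\varepsilon(g_0-2\zeta)$. Lemma 3 yields a scheme with

$$P_{\rm out}\le\mathbb P(\mathcal R[\hat\mu]\le r-\delta)+\mathbb P(\mathcal R[\hat\mu]\le r,\ \hat\mu\notin\mathcal N)+e^{-N^3}.$$

Both sets of laws are closed. By (5), $\mathcal I\ge E_{\rm LD}(r)+k\delta$ on the first. By (5) and compactness of level sets, $\inf\mathcal I$ on the second exceeds $E_{\rm LD}(r)$ by an amount independent of $b$. Thus $\underline E(r,b)\ge E_{\rm LD}(r)+k\delta$ for small $b$, and $\delta/b$ can be arbitrarily close to $\sigma$. ∎

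### B. Evaluation for Finite $b$: $\beta>1$

Call a stationary law $\omega^*$ *decomposable* if

$$\omega^*=\mathrm{MP}_{\gamma,L}\boxplus\check\nu\quad\text{for some probability law }\nu\text{ on }[0,\infty). \tag{19}$$

Here $\boxplus$ is free additive convolution, $\check\nu$ is the reflection of $\nu$, and $(\gamma,L)$ are given by (8). In terms of free variables, (19) reads $y=z-q$. Hence $\nu$ has compact support and mean $\rho$.

**Theorem 7.** *Let $\beta>1$ and $b>0$, and let $\omega^*$ be stationary for $(r,b)$.*

1. *$\overline E(r,b)\le\mathcal I[\omega^*]$. In particular, for $0<r<r_b$, every scheme of feedback rate $b$ has $P_{\rm out}\ge e^{-N^2(E^*(r,b)+o(1))}$.*
2. *If $\omega^*$ is not decomposable, then $\overline E(r,b)<\mathcal I[\omega^*]$.*
3. *If $\omega^*$ is decomposable, then $\underline E(r,b)=\overline E(r,b)=\mathcal I[\omega^*]$.*

Throughout the proof, $(\gamma,\lambda,L)$ are the parameters of $\omega^*$. We let $Z$ be the Wishart matrix whose density is proportional to the integrand in (3), with $n=\lceil\gamma N\rceil$.

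*Proof of part 1.* Let $\omega$ have a bounded density $f$ with compact support in $(0,\infty)$. Under $\mathbb P_\omega$, the matrix $Y$ has density $\prod f(y_i)/\Delta(y)^2$. By the law of large numbers, there are sets $\mathcal A_N$ of matrices $Y$, of probability tending to one, on which the following hold uniformly: the spectrum lies in $\operatorname{supp}\omega$, the ESD tends to $\omega$, and $N^{-2}\log\Delta^2\to\Sigma[\omega]$.

On $\mathcal A_N$, the density of $Y$ is at most $e^{-N^2(\Sigma[\omega]-o(1))}$. If also $I(W,Q)>Nr$, then

$$\log\det(Y+Q)\ge N\Big(r+\int\log y\,d\omega-o(1)\Big).$$

By (3) and (7), the density of $Z$ at $Y+Q$ is then at least

$$\exp N^2\big[(\gamma-1)(r-C_{\gamma,\lambda}[\omega])+b-\Sigma[\omega]-o(1)\big].$$

Lebesgue measure is translation invariant. Hence, uniformly in $Q$,

$$\mathbb P_\omega(\mathcal A_N,\ I>Nr)\le e^{-N^2[b+(\gamma-1)(r-C_{\gamma,\lambda}[\omega])-o(1)]}\ \mathbb P(Z-Q\in\mathcal A_N). \tag{20}$$

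Take $\omega=(1-t)\omega^*+t\,\mathrm{MP}_{\gamma,L}$. By (10) and convexity, $C_{\gamma,\lambda}[\omega]<r$. Apply Lemma 2 and let $t\downarrow0$. The statement about $E^*$ follows from Proposition 4. ∎

*Proof of part 2.* Let $\mathcal D$ be the set of laws $\mathrm{MP}_{\gamma,L}\boxplus\check\nu$, with $\nu$ on $[0,\infty)$ of mean at most $\rho$. It is weakly compact, because $\boxplus$ is weakly continuous [18], and it misses $\omega^*$. So there are $d>0$ and finitely many smooth, bounded, 1-Lipschitz functions $f_i$ such that

$$\operatorname{dist}(\omega'):=\max_i\Big|\int f_i\,d(\omega'-\omega^*)\Big|\ge3d\qquad\text{on }\mathcal D.$$

If the ESD of $Q$ converges weakly to $\nu$, then that of $Z-Q$ converges in probability to $\mathrm{MP}_{\gamma,L}\boxplus\check\nu$ [19]. The ESDs of codewords are tight. Hence, for large $N$ and all $Q$, with probability at least $\frac12$ the ESD of $Z-Q$ has $\operatorname{dist}\ge2d$ and $\operatorname{tr}Z\le2LN$.

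Now take $\omega=(1-t)\omega^*+t\omega_0$. For small $t$, the event $Z-Q\in\mathcal A_N$ forces $\operatorname{dist}\le d$ and $\operatorname{tr}Z\le2LN$. Write $Z=\Xi^\dagger\Xi/(N\lambda)$ with $\Xi$ a standard Gaussian matrix. On the ball $\{\operatorname{tr}Z\le2LN\}$, each $N^{-1}\operatorname{tr}f_i(Z-Q)$ is $O(1/N)$-Lipschitz in $\Xi$. The two events are therefore at distance at least a constant times $N$.

Gaussian concentration gives $\mathbb P(Z-Q\in\mathcal A_N)\le e^{-cN^2}$, with $c>0$ independent of $t$ and $Q$. Since $C_{\gamma,\lambda}[\omega]\le r+O(t)$, Lemma 2 applies through (20) for small $t$. It gives $\overline E(r,b)\le\mathcal I[\omega]\le(1-t)\mathcal I[\omega^*]$. ∎

*Proof of part 3.* We must serve every spectrum cheaper than $\omega^*$, including those that admit no decomposition. We design the codebook for $\omega^*$ alone and handle the other spectra by convexity.

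*Step 1: a test ensemble.* Choose $Q_N\ge0$ of trace $N\rho$, with ESD tending to $\nu$ and spectrum within $o(1)$ of $\operatorname{supp}\nu$. Put $Y=Z-Q_N$. We claim that, in probability:

- (a) the ESD of $Y$ tends to $\omega^*$, and its spectrum lies within $o(1)$ of $[y_-,y_+]$;
- (b) $N^{-1}\operatorname{tr}Z\to L$ and $N^{-1}\log\det Z\to\log L+\ell(\gamma)$;
- (c) for every polynomial $f$, $\ N^{-1}\operatorname{tr}Z^{-1}f(Y)\to\int\frac{\lambda-V'}{\gamma-1}f\,d\omega^*$.

Property (b) is standard. Property (a) is strong asymptotic freeness [20]: if two independent Hermitian matrices have compactly supported limiting laws and no outliers, and one is unitarily invariant, then their sum converges to the free convolution and has no outliers.

For (c), the left side converges to a constant by asymptotic freeness, after approximating $1/z$ by polynomials. Integration by parts against the Wishart density gives

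$$\mathbb E\operatorname{tr}\big[(N\lambda-(n-N)Z^{-1})f(Y)\big]=\mathbb E\sum_{i,j}\frac{f(y_i)-f(y_j)}{y_i-y_j},$$

with $f'(y_i)$ on the diagonal. We may pass to the limit because $\mathbb E N^{-1}\operatorname{tr}Z^{-2}$ and all moments of $\|Y\|$ stay bounded. By (13), the right side divided by $N^2$ tends to $\int V'f\,d\omega^*$, which proves (c). This is a matrix form of Voiculescu's projection property of conjugate variables [21].

*Step 2: the cost of a good eigenbasis.* Let $\mathcal G_N$ be the set of $Y$ for which (a)–(c) hold within $\varepsilon_N$, where $Z=Y+Q_N$ and $f$ runs over monomials of degree at most $1/\varepsilon_N$. If $\varepsilon_N\to0$ slowly enough, then $\mathcal G_N$ has probability at least $\frac12$.

By (b), (3) and (8), the density of $Y$ on $\mathcal G_N$ is

$$e^{-N^2(\log L+S(\gamma)+o(1))}=e^{-N^2(\Sigma[\omega^*]-b+o(1))}.$$

The volume of $\mathcal G_N$ is thus at least $e^{N^2(\Sigma[\omega^*]-b-o(1))}$. Now compute this volume by (2). The eigenvalues range over a cube of bounded side. By (a) and truncation of the logarithm, $\Delta^2\le e^{N^2(\Sigma[\omega^*]+o(1))}$. Hence some $D_N=\operatorname{diag}(d_1\le\dots\le d_N)$ satisfies

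$$\mathbb P_U(UD_NU^\dagger\in\mathcal G_N)\ge e^{-N^2(b+o(1))}. \tag{21}$$

*Step 3: arbitrary spectra.* Fix $U$ as in (21), and let $W=U\operatorname{diag}(1/y_i)U^\dagger$ with arbitrary $0<y_1\le\dots\le y_N$. Expanding the determinant in principal minors of $U^\dagger Q_NU$ shows that $I(W,Q_N)$ is convex in $(\log y_i)$. At $y_i=d_i$, its value is $N(r+o(1))$ by (9). Its partial derivatives there are $-w_i$, where

$$w_i=1-d_i\big[(D_N+U^\dagger Q_NU)^{-1}\big]_{ii}\in[0,1].$$

By (c), $N^{-1}\sum w_i\delta_{d_i}$ converges weakly to $w\,d\omega^*$, with

$$w(y)=1-\frac{y\,(\lambda-V'(y))}{\gamma-1}.$$

In particular, $0\le w\le1$ on $[y_-,y_+]$. Let $y^*(t)$ be the quantile function of $\omega^*$. Since $\omega^*$ has no atoms, the step functions $w_{\lceil Nt\rceil}$ converge weak-$*$ to $w(y^*(t))$, uniformly in the choice of $U$.

Fix $K>1$. Let $y^K_\omega(t)$ be the quantile function of a law $\omega$, clipped to $[1/K,K]$, and put

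$$\Phi_K[\omega]=\int_0^1w(y^*(t))\log\frac{y^K_\omega(t)}{y^*(t)}\,dt.$$

Clipping raises each eigenvalue of $W$ by at most $1/K$, so it raises $I$ by at most $N\rho/K$. Uniformly bounded monotone functions form a compact subset of $L^1(0,1)$, so the weak-$*$ convergence is uniform against them. The tangent inequality therefore gives, uniformly in the spectrum,

$$I(W,Q_N)/N\ge r-\Phi_K[\hat\omega]-\rho/K-o(1),$$

where $\hat\omega$ is the ESD of $W^{-1}$. By (21) and Lemma 3, some scheme of feedback rate $b$ has

$$P_{\rm out}\le\mathbb P(\Phi_K[\hat\omega]\ge-2\rho/K)+e^{-N^3}. \tag{22}$$

*Step 4: the same weight supports the energy.* Let $\Phi_\infty$ be the unclipped functional. We claim that

$$\mathcal I[\omega]\ge\mathcal I[\omega^*]+\kappa\,\Phi_\infty[\omega]\qquad\text{whenever }\mathcal I[\omega]<\infty. \tag{23}$$

The argument is McCann's displacement convexity [22], in the variable $\log y$. Let $T$ be the increasing map carrying $\omega^*$ to $\omega$, and let $\varphi(y)=\log(T(y)/y)$. This function is integrable by (30). Since $\log(e^s-e^{s'})$ is concave on $s>s'$,

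$$\log\frac{T(y)-T(y')}{y-y'}\le\frac{y\varphi(y)-y'\varphi(y')}{y-y'}.$$

Integrate over $|y-y'|>\epsilon$ and let $\epsilon\downarrow0$. The density (13) is Hölder continuous, so its truncated Hilbert transforms are uniformly bounded. We obtain

$$\Sigma[\omega]-\Sigma[\omega^*]\le\int yV'\varphi\,d\omega^*.$$

Also, $V_0$ is convex in $\log y$, so

$$\mathcal I[\omega]-\mathcal I[\omega^*]\ge\int y(V_0'-V')\varphi\,d\omega^*.$$

By (12), $y(V_0'-V')=\kappa-\theta y(\lambda-V')=\kappa w$. This proves (23).

To finish, suppose that $\mathcal I[\omega]\le\mathcal I[\omega^*]$. Then (30) bounds $\int y^{-1}d\omega$ by a constant $C_0$. Clipping raises $\log y$ by at most $1/(Ky)$, so $\Phi_\infty\ge\Phi_K-C_0/K$. The functional $\Phi_K$ is weakly continuous in the ESD of $W$. The LDP, (22) and (23) now give

$$\underline E(r,b)\ge\mathcal I[\omega^*]-\kappa(2\rho+C_0)/K.$$

Let $K\to\infty$. ∎

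The following criterion, proved in Appendix C, makes (19) easy to check.

**Lemma 8.** *A stationary law is decomposable if, for some $R\in(p,1)$, the number $\delta=R/(\lambda hp^2(1-R)^2)$ satisfies $\delta<1$ and*

$$\frac{L\delta(1+R)}{R(1-R)(1-\delta)^2}<h\Big(1-\frac{p^2}{R^2}\Big),\qquad(1+\delta)\,h(1+R)\Big(1+\frac{p^2}R\Big)\le L.$$

## IV. Analysis of Limiting Cases

### A. Subquadratic Feedback: $b=0$

Both exponents are nondecreasing in $b$, and the isotropic input achieves $E_{\rm LD}$. Theorem 5 therefore gives $\underline E(r,0)=\overline E(r,0)=E_{\rm LD}(r)$ for $0<r<r_{\rm erg}$. No choice of covariances driven by $o(N^2)$ feedback bits improves the exponent of [1].

### B. Large Feedback Rates

As $b\to\infty$, the rate $r_b$ increases to

$$r_\infty=\log\Big(\rho+\frac1{\beta-1}\Big)+\log\beta+\ell(\beta).$$

**Corollary 9.** *Assume one of the following.*

- *(A) $\beta>3$ and $-2\log(1-p_0)<r<r_\infty$, where $p_0=\max\{\beta^{-1/2},\,2/(\beta-1)\}$.*
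- *(B) $\beta>1$, $\rho>(\sqrt\beta-1)^{-2}-(\beta-1)^{-1}$, and $r<r_\infty$ is sufficiently close to $r_\infty$.*

*Then there is a finite $b_0$ such that $\underline E(r,b)=\overline E(r,b)=E^*(r,b)$ for every $b\ge b_0$.*

*Proof.* Let $\omega_b$ minimize (11), and let $b\to\infty$. By Appendix B, the quantities $E^*$, $L$, $\int|\log y|\,d\omega_b$ and $|\Sigma[\omega_b]|$ stay bounded. Thus $\gamma\to\infty$ by (8), and $\kappa\le\beta L/\rho$ by (17).

Comparison with $\omega_0$ gives $E^*\le\kappa(C_{\gamma,\lambda}[\omega_0]-C_{\gamma,\lambda}[\omega_b])$. The bracket is bounded, and $E^*$ is positive and nondecreasing in $b$. So $\kappa$ also stays away from zero.

Pass to any subsequence along which $(\kappa,L)$ converges. Then $(c_1,c_2,c_3)\to(\kappa/L,\,1,\,\beta+1-\kappa)$. The limiting free GIG law $\omega_\infty$ satisfies

$$\kappa=\beta-\frac{1-2\alpha}{p^2},\qquad\frac Lh=2+\frac{\beta p^2-1}\alpha,\qquad r=\log L-\int\log y\,d\omega_\infty. \tag{24}$$

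It suffices to show that every such limit has $y_+=h(1+p)^2<L$. Indeed, $\lambda\to\infty$, so Lemma 8 then applies along the subsequence with $R$ slightly above the limiting $p$.

Assume (A). If $p>p_0$, then $L/h\ge1+\beta p^2>(1+p)^2$. If $p\le p_0$, Jensen's inequality and (15) give

$$L\ge\frac{e^r}{\int y^{-1}d\omega_\infty}\ge e^r(1-p)^2y_+>y_+.$$

For (B), let $r\uparrow r_\infty$. Testing (11) with dilations of $\omega_0$ shows that $\mathcal I[\omega_\infty]\to0$. Hence $\omega_\infty\to\omega_0$ weakly, and $L$ stays bounded. Fatou's lemma and (17) give $\kappa\to0$, so $\beta p^2=1-2\alpha+o(1)$. Then $p$ and $\alpha$ stay away from $1$, and $h$ is bounded by (14). It follows that $\alpha=\kappa hp^2/L\to0$ and $p^2\to1/\beta$. Consequently $y_+\to(\sqrt\beta-1)^{-2}$, while $L\to\rho+(\beta-1)^{-1}$, which is larger. ∎

### C. Perfect Channel Knowledge

**Corollary 10.** *Under (A) or (B), the outage exponent $E_{\rm WF}(r)$ of waterfilling with full knowledge of $H$ exists and equals $\mathcal I[\omega_\infty]$. Moreover, $0\le E_{\rm WF}(r)-E^*(r,b)=O(e^{-2b})$ as $b\to\infty$.*

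*Proof.* For large $b$, the lower exponent of waterfilling is at least $E^*(r,b)$ by Corollary 9. For the other direction, the arithmetic–geometric mean inequality gives $\max_QI(W,Q)\le NC_\infty[\hat\omega]$, where

$$C_\infty[\omega]=\log\Big(\rho+\int y\,d\omega\Big)-\int\log y\,d\omega.$$

Since $S(\gamma)=-\frac12\log\gamma+O(1)$, we have $C_\infty[\omega_b]=r-\ell(\gamma)=r+O(e^{-2b})$. Dilating $\omega_b$ by $e^t$ adds $\log(1-(1-e^{-t})\rho/L)$ to $C_\infty$, and at most $\beta t$ to $\mathcal I$. Some $t=O(e^{-2b})$ therefore makes $C_\infty<r$. Lemma 2 bounds the upper exponent by $E^*(r,b)+O(e^{-2b})$. Let $b\to\infty$ and use (15). ∎

In these ranges, the law that determines the waterfilling exponent is a free GIG law. It differs from the generalized Marčenko–Pastur law on which [1] suggests waterfilling.

## V. A Numerical Example

The feedback rate at which the bound is exact need not be large. Take $\beta=16$, $p=\alpha=\frac14$ and $\gamma=784$. Equations (16) give $\vartheta=0.01$, $h\approx0.09387$ and $L=1.96h$. By (8), (9) and (15), this law is stationary for

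$$\rho\approx0.0945,\qquad r\approx0.753,\qquad b\approx1.22.$$

With $R=0.35$ we find $\delta\approx0.0331$. After division by $h$, the two inequalities of Lemma 8 read $0.412<0.490$ and $1.644\le1.96$. The optimal exponent is therefore $\mathcal I[\omega^*]\approx0.627$.

Without feedback, testing with the Marčenko–Pastur law dilated by $0.755$ gives $E_{\rm LD}(r)<0.58$.

## VI. Conclusion

We have bounded the improvement that covariance feedback can bring to the Coulomb gas outage exponent. An improvement requires order $N^2$ feedback bits. Initially, each nat lowers $\log P_{\rm out}$ by $k\sigma$ at best, a constant computed from the constrained eigenvalue law of [1].

For $\beta>1$, a second Coulomb gas gives a bound at every feedback rate, and free deconvolution decides exactly when it is attained. Where the deconvolution fails, the true exponent is strictly smaller than the bound, and its value remains open. So does the exponent of square arrays beyond first order in $b$.

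## Appendix A. Estimates for Small Feedback

### 1) Adding one direction at a time

Let $0\le A<1$, let $u_j$ be the columns of $U$, and let $\xi_j\ge-1$. Put

$$X_j=\sum_{i\le j}\xi_iu_iu_i^\dagger,\qquad A_j=(1+AX_j)^{-1}A.$$

Let $B_j$ be the compression of $A_j$ to $\{u_1,\dots,u_j\}^\perp$. Factoring the determinant repeatedly gives

$$\log\det(1+AX_N)=\sum_{j\le m}\log(1+\xi_ju_j^\dagger B_{j-1}u_j)+\log\det\big(1+B_m(X_N-X_m)\big). \tag{25}$$

Given $u_1,\dots,u_j$, the remaining columns form a Haar basis of the complement.

The spectrum of $B_j$ lies between the extreme eigenvalues of $A$. To see this, suppose that $0<a_1\le A\le a_2<1$. Then

$$(a_1^{-1}+X_j)^{-1}\le A_j=(A^{-1}+X_j)^{-1}\le(a_2^{-1}+X_j)^{-1},$$

and the outer matrices compress to $a_1$ and $a_2$. Singular $A$ follows by continuity. Finally, $B_j\oplus0$ differs from $A$ by rank at most $3j$, so the ESDs of $B_j$ and $A$ are within $O(j/N)$.

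The next lemma is the usual large deviation estimate for a quadratic form on the sphere; compare [10], [23]. We include a proof because part (ii) must tolerate outliers.

**Lemma 11.** *Let $u$ be uniform on the unit sphere of $\mathbb C^n$, and let $0\le B\le1$.*

- *(i) If $1+t(a-B)>0$, then $\mathbb P\big(t(u^\dagger Bu-a)\ge0\big)\le\det(1+t(a-B))^{-1}$.*
- *(ii) Let $a\in(a_-,a_+)\setminus\{\bar a\}$ and $\zeta>0$. If $n$ is large and the ESD of $B$ is close enough to $\chi$, then $\mathbb P\big((a-\bar a)(u^\dagger Bu-a)\ge0\big)\ge e^{-n(J(a)+\zeta)}$.*

*Proof.* The sign of $u^\dagger Bu-a$ is that of $\sum(b_i-a)e_i$, where $b_i$ are the eigenvalues of $B$ and the $e_i$ are independent unit exponentials. Part (i) is Chernoff's bound.

For (ii), we may assume by symmetry that $a>\bar a$. It suffices to consider a sequence of matrices whose ESDs tend to $\chi$. Replacing $b_i$ by $\min(b_i,a_+)$ only shrinks the event. The largest eigenvalue, say $b_1$, then tends to $a_+$.

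Let $\phi(t)$ be the concave integral defining $J(a)$. Put $t_1=1/(a_+-a)$, let $t^*\in(0,t_1]$ maximize $\phi$, and fix $0<t<t^*$. Give $e_i$ the mean $1/(1+t(a-b_i))$ for $i\ge2$, and shift $e_1$ by $nt_1(\phi'(t)+\epsilon)$. Under the new law, $n^{-1}\sum(b_i-a)e_i\to\epsilon>0$. The relative entropy, divided by $n$, tends to

$$\phi(t)+(t_1-t)\phi'(t)+t_1\epsilon.$$

The middle term vanishes as $t\uparrow t^*$. Apply (6) and let $\epsilon\downarrow0$. ∎

### 2) Two facts about the unitary group

We use the Hilbert–Schmidt norm $\|\cdot\|_2$ and write $X_U=UXU^\dagger$. The logarithmic Sobolev inequality on $U(n)$ [24] gives an absolute constant $c_0$ such that $\|\nabla F\|_2\le\Lambda$ implies

$$\log\mathbb Ee^{F-\mathbb EF}\le\frac{c_0\Lambda^2}n,\qquad|\mathbb E'F-\mathbb EF|\le2\Lambda\sqrt{\frac{c_0D(\mathbb P'\|\mathrm{Haar})}n}. \tag{26}$$

The second bound follows from the first by the entropy inequality.

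For Hermitian $B$ and traceless $X$, Schur's lemma gives

$$\mathbb E[B_UXB_U]=d_BX,\qquad d_B=\frac{(\operatorname{tr}B)^2-n^{-1}\operatorname{tr}B^2}{n^2-1}\le\frac{\operatorname{tr}B^2}n. \tag{27}$$

Splitting off the trace shows that $\mathbb E\operatorname{tr}(BX_U)^2\ge d_B\operatorname{tr}X^2$ for every Hermitian $X$.

### 3) Proof of Proposition 6

Let $F=\log\det(1+AX_U)$, and let $\xi_j$ be the eigenvalues of $X$. We take $\eta$ small enough that $A\le a_*:=(1+a_+)/2$ and $\hat a:=\operatorname{tr}A/N\ge\bar a/2$. We will choose a small $\delta$ first, and then $\eta$ and $\varepsilon$.

*Codewords far from isotropic.* Suppose that $\sum|\xi_j|>\varepsilon N$. Put $P=1+X_U$ and

$$A'=A^{1/2}\big(1-A+A^{1/2}PA^{1/2}\big)^{-1}A^{1/2}.$$

Then $\|A'\|\le(1-a_*)^{-1}$, $\|P^{1/2}A'P^{1/2}\|\le1$ and $\operatorname{tr}P=N$. It follows that

$$\|\nabla F\|_2=\|[A',P]\|_2\le2\sqrt{N/(1-a_*)}.$$

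Let $d=d_{A^{1/2}}$, which lies in $[\bar a^2/8,a_*]$ for large $N$. Concavity of $\log\det$, (27) and $\operatorname{tr}X=0$ give

$$\mathbb EF\le\sum_j\big(\log(1+d\xi_j)-d\xi_j\big)\le-c'\sum_j\min(\xi_j^2,|\xi_j|)\le-\frac{c'\varepsilon^2N}4.$$

By (26), $\mathbb P(F>0)\le e^{-cN^2}$ for some $c=c(\varepsilon)>0$.

*Codewords near isotropic.* Suppose now that $\sum|\xi_j|\le\varepsilon N$. By Markov's inequality, it suffices to prove $\mathbb Ee^{sNF}\le1$.

List first the $m\le\varepsilon N/\delta$ eigenvalues with $|\xi_j|>\delta$. Put $n=N-m$, $B=B_m$ and $\bar b=\operatorname{tr}B/n$. Let $X'=X_N-X_m$, acting on the complement of $u_1,\dots,u_m$. Since $\operatorname{tr}X=0$, (25) becomes

$$F=\sum_{j\le m}\big[\log(1+\xi_ju_j^\dagger B_{j-1}u_j)-\xi_j\hat a\big]+(\bar b-\hat a)\operatorname{tr}X'+f_1+f_2, \tag{28}$$

where

$$f_1=\operatorname{tr}(B-\bar b)X',\qquad f_2=\log\det(1+BX')-\operatorname{tr}BX'.$$

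The middle term of (28) is $O(\varepsilon m)$, because $\bar b-\hat a=O(m/N)$.

*The small eigenvalues.* Condition on $u_1,\dots,u_m$, and put $T=\operatorname{tr}X'^2$. The mean and variance of the ESD of $B$ are within $O(\eta+\varepsilon/\delta)$ of $\bar a$ and $v$. Write $\iota=\delta+\eta+\varepsilon/\delta+1/N$.

Since $\|X'\|\le\delta$, we have $f_2\le-(\frac12-\delta)\operatorname{tr}(BX')^2$ and $\|\nabla f_2\|_2\le4\delta\sqrt T$. For bounded $t>0$, (26) and (27) give

$$\log\mathbb Ee^{tnf_2}\le-\tfrac12tnT\,(\bar a^2-O(\iota)).$$

For $f_1$ we need the sharp Gaussian constant. This function has mean zero, its Laplacian on $U(n)$ is $-2nf_1$, and

$$\Gamma:=\|\nabla f_1\|_2^2=\|[B,X']\|_2^2\le4T.$$

Let $\mathbb E_t$ denote expectation under Haar measure tilted by $e^{tnf_1}$. Integration by parts gives $\mathbb E_tf_1=\frac t2\mathbb E_t\Gamma$. The tilted law therefore has relative entropy at most $tn\,\mathbb E_tf_1\le2t^2nT$.

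By (27), $\mathbb E\Gamma\le2(v+O(\iota))T$. Also, $\|\nabla\Gamma\|_2\le16\delta\sqrt T$. The second bound in (26) then gives $\mathbb E_t\Gamma\le2(v+O(\iota))T$. Integrating in $t$, we find

$$\log\mathbb Ee^{tnf_1}\le\tfrac12t^2nT\,(v+O(\iota)).$$

By (18), there is $q>1$ with $qsv<\bar a^2$. Hölder's inequality, with exponent $q$ on the factor containing $f_1$, yields

$$\log\mathbb Ee^{sN(f_1+f_2)}\le\tfrac12sNT\big(qsv-\bar a^2+O(\iota)\big)\le0,$$

provided that $\iota$ is small. This fixes $\delta$.

*The large eigenvalues.* We claim that there is $c''>0$, independent of all sufficiently small $\eta$ and $\varepsilon$, such that for large $N$ and $j\le m$,

$$\mathbb E\Big[e^{sN[\log(1+\xi_ju_j^\dagger B_{j-1}u_j)-\xi_j\hat a]}\ \Big|\ u_1,\dots,u_{j-1}\Big]\le e^{-c''N}. \tag{29}$$

If $\xi_j$ exceeds a large constant $\xi_0$, the bracket in the exponent is at most $\log(1+\xi_j)-\xi_j\bar a/2\le-1$. It remains to consider the compact set of pairs $(\xi,a)$ with $-1\le\xi\le\xi_0$, $|\xi|\ge\delta$ and $a\in[a_-,a_+]$. Every such pair has an admissible $t$ with

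$$s\,[\log(1+\xi a)-\xi\bar a]<\int\log(1+t(a-a'))\,d\chi(a').$$

For $a=\bar a$, take $t=0$. Otherwise use $sg(a)<J(a)$, noting that $J(a_\pm)=\infty$.

By compactness, finitely many values of $t$ suffice, with a uniform margin both in this inequality and in admissibility. Cover $[a_--\eta,a_++\eta]$ by a fixed number of short intervals. On each, apply Lemma 11(i) at the left endpoint if $t\ge0$, and at the right endpoint otherwise. The margins persist when the intervals, $\eta$ and $\varepsilon/\delta$ are small, because $B_{j-1}$ has no eigenvalue outside $[a_--\eta,a_++\eta]$. Summing over the intervals proves (29).

Successive conditioning in (28) now gives

$$\mathbb Ee^{sNF}\le e^{mN(O(\varepsilon)-c'')}\le1$$

for small $\varepsilon$. ∎

## Appendix B. Solution of the Variational Problem

*Proof of Proposition 4.* From $\log|x-x'|\le\log(1+x)+\log(1+x')$ and $\beta>1$, we get

$$\int\big(y^{-1}+|\log y|\big)\,d\omega\le C_\beta\,(1+\mathcal I[\omega]). \tag{30}$$

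By (9), the law $\mathrm{MP}_{\gamma_0,L_0}$ has $C\le\log(1+\rho/L_0)-\ell(\gamma_0)$. This is less than $r$ for large $\gamma_0$ and $L_0$, whatever the value of $b$. So $E^*$ is bounded uniformly in $b$.

Along a minimizing sequence, (30) and (9) bound $L$ from above, and $L\ge\rho$. It follows that $|\Sigma|$ is bounded too. These bounds do not depend on $b$. For fixed $b$, (8) confines $(\gamma,\lambda)$ to a compact subset of $(1,\infty)\times(0,\infty)$.

Pass to a subsequence along which these parameters converge and the laws converge weakly on $(0,\infty)$. Since $\int(y+y^{-1})\,d\omega$ is bounded, $\int\log y\,d\omega$ converges, and $-\Sigma$, $\int y\,d\omega$ and $\mathcal I$ are lower semicontinuous along the sequence. The limit is therefore a minimizer. It differs from $\omega_0$ because $r<r_b$, so $E^*>0$.

Let $\omega^*$ be any minimizer, with parameters (8). It also minimizes $\mathcal I$ on the smaller convex set $\{C_{\gamma,\lambda}\le r\}$. Inequality (10) is Slater's condition, so there is a Lagrange multiplier $\kappa\ge0$. It is positive because $\omega^*\ne\omega_0$. Complementary slackness gives $C[\omega^*]=r$. ∎

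*The integrals (15).* The map

$$y(u)=h(1+u)(1+p^2/u)$$

sends $0<|u|<p$ conformally onto the complement of $[y_-,y_+]$. In this variable, the Cauchy transform of (13) is

$$G(u)=\frac1{hp^2}\Big(\frac{\alpha u}{1+u}+\frac{(1-\alpha)u}{(1+u)^2}\Big). \tag{31}$$

Indeed, this function vanishes at $0$, and (14) gives $G(u)+G(p^2/u)=V'(y(u))$. Its real part on $|u|=p$ is thus the one prescribed by (13).

Expansion at $u=0$ gives the mean, and evaluation at $u=-p^2$ gives $\int y^{-1}d\omega$. Integrating $G\,dy$ gives the potential

$$\int\log|y(u)-y'|\,d\omega(y')=\log\frac{hp^2}{|u|}+c_3\log|1+u|+\operatorname{Re}\Big(\frac{\alpha u}{p^2}-\frac{(1-\alpha)(1-p^2)\,u}{p^2(1+u)}\Big).$$

Its value at $u=-p^2$ is $\int\log y\,d\omega$. On $|u|=p$, twice its value is

$$V(y)+\log(h^2p^2)-c_3\log h+1-2\alpha-p^{-2}.$$

Integrating this against $\omega$ gives $2\Sigma[\omega]$.

## Appendix C. Proof of Lemma 8

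The $R$-transform of $\mathrm{MP}_{\gamma,L}$ is $\zeta\mapsto L/(1-\zeta/\lambda)$. We therefore consider

$$z(u)=y(u)-\frac L{1-G(u)/\lambda}.$$

By (31), $\operatorname{Im}G>0$ on the upper half of the unit disc. The $j$th Taylor coefficient of $hp^2G$ has modulus at most $j$. So on $|u|\le R$,

$$|G|\le\lambda\delta,\qquad|G'|\le\frac{\lambda\delta(1+R)}{R(1-R)}.$$

In particular, the only pole of $z$ in this disc is the simple pole at $0$. For $\operatorname{Im}u>0$,

$$\frac{\operatorname{Im}z}{\operatorname{Im}u}=h\Big(1-\frac{p^2}{|u|^2}\Big)-\frac L\lambda\,\frac{\operatorname{Im}G/\operatorname{Im}u}{|1-G/\lambda|^2}.$$

This is negative for $|u|\le p$. By the first hypothesis, it is positive for $|u|=R$.

Let $\Omega$ be the component of $\{|u|<R,\ \operatorname{Im}u>0,\ \operatorname{Im}z<0\}$ that contains the upper half-disc of radius $p$. The function $z$ is real on $\partial\Omega\setminus\{0\}$, so it maps $\Omega$ properly onto the lower half-plane. Large values are taken only once, near $u=0$. Hence this map is a conformal bijection.

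The function $G\circ z^{-1}$ maps the lower half-plane to the upper one and is asymptotic to $1/z$ at infinity. It is therefore the Cauchy transform of a probability law $\check\nu$. By construction, the $R$-transforms of $\check\nu$ and $\mathrm{MP}_{\gamma,L}$ add up to that of the stationary law.

It remains to locate the support. A nonreal point of $\partial\Omega$ has $p<|u|<R$. At such a point, the second hypothesis gives

$$z(u)\le y(R)-\frac L{1+\delta}\le0.$$

So every boundary point with $z(u)>0$ is real, and $G$ is real there. Since $G$ is bounded on $\Omega$, Stieltjes inversion shows that $\check\nu$ has no mass on $(0,\infty)$. ∎

## References

[1] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas and G. Caire, "Living at the edge: A large deviations approach to the outage MIMO capacity," arXiv:0907.5024.

[2] Y. Chen and M. R. McKay, "Perturbed Hankel determinants: Applications to the information theory of MIMO wireless communications," arXiv:1007.0496.

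[3] S. Li, M. R. McKay and Y. Chen, "On the distribution of MIMO mutual information: An in-depth Painlevé based characterization," arXiv:1301.5033.

[4] A. Karadimitrakis, A. L. Moustakas and P. Vivo, "Outage capacity for the optical MIMO channel," arXiv:1302.0614.

[5] A. Karadimitrakis, A. L. Moustakas and R. Couillet, "Gallager bound for MIMO channels: Large-N asymptotics," arXiv:1711.08632.

[6] K. K. Mukkavilli, A. Sabharwal, E. Erkip and B. Aazhang, "On beamforming with finite rate feedback in multiple-antenna systems," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[7] A. D. Dabbagh and D. J. Love, "Feedback rate-capacity loss tradeoff for limited feedback MIMO systems," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[8] A. Khoshnevis and A. Sabharwal, "On the asymptotic performance of multiple antenna channels with fast channel feedback," arXiv:cs/0602015.

[9] W. Santipach and M. L. Honig, "Capacity of a multiple-antenna fading channel with a quantized precoding matrix," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

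[10] W. Dai, Y. Liu and B. Rider, "Effect of finite rate feedback on CDMA signature optimization and MIMO beamforming vector selection," arXiv:cs/0612078.

[11] W. Dai, Y. Liu, V. K. N. Lau and B. Rider, "On the information rate of MIMO systems with finite rate channel state feedback using beamforming and power on/off strategy," arXiv:cs/0603040.

[12] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inform. Theory*, vol. 20, 1974.

[13] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, pt. 4, 1959.

[14] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000, Sec. 5.5.

[15] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[16] D. Féral, "The limiting spectral measure of the generalised inverse Gaussian random matrix model," *C. R. Math.*, vol. 342, 2006.

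[17] T. Hasebe and K. Szpojankowski, "On free generalized inverse Gaussian distributions," arXiv:1710.04572.

[18] H. Bercovici and D. Voiculescu, "Free convolution of measures with unbounded support," *Indiana Univ. Math. J.*, vol. 42, 1993.

[19] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[20] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014.

[21] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, V," *Invent. Math.*, vol. 132, 1998.

[22] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[23] A. Guionnet and M. Maïda, "A Fourier view on the R-transform and related asymptotics of spherical integrals," *J. Funct. Anal.*, vol. 222, 2005.

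[24] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.
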